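\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\newcommand{\E}{\textsf{\upshape E}}
\newcommand{\prob}{\textsf{\upshape Pr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stable Matchings with a Linear Number of Couples\\[2mm] in Unbalanced Random Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a market with $n$ hospitals, each offering one position, and $n+j$ doctors, where $1\le j=o(n)$ and a fixed positive fraction of the doctors apply as couples. Preferences are complete, independent and uniformly random, subject to each couple preferring two jobs to one. We prove that a stable matching exists with probability tending to one. In contrast, the existence theorems of~\cite{KPR13,ABH14} require a sublinear number of couples and a linear number of unfilled positions. We also show that the short-side advantage survives: in every stable matching, the hospitals rank their partners at $O(\log (n/j))$ on average. Core convergence does not survive, as there are stable matchings that differ at a constant fraction of the hospitals. The existence proof is non-constructive. It combines a second moment calculation with analytic continuation in the selectivity of the hospitals.
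\end{abstract}

\section{Introduction}

This paper concerns random matching markets in which doctors outnumber positions and many of the doctors apply as couples. Without couples, such markets are well understood. Ashlagi et al.~\cite{AKL17} discovered that one extra doctor has two effects. The hospitals, who form the short side, obtain partners of average rank $O(\log n)$ in every stable matching. Moreover, almost every agent has a unique stable partner. Mauras, Pra\l{}at and Vetta~\cite{MPV25} explained the first effect by following the doctor-proposing deferred-acceptance algorithm, in which the extra doctor sets off a rejection chain that sweeps through the market.

Long rejection chains are precisely what the theory of couples has had to avoid. If a chain evicts one member of a couple, then the other member may resign and the couple may claim two new positions. Thus the chain branches, and it need not end. Indeed, a stable matching need not exist~\cite{Roth84}. Kojima et al.~\cite{KPR13} and Ashlagi, Braverman and Hassidim~\cite{ABH14} proved existence in large random markets where couples are rare and vacancies are plentiful, so that chains stop before they can interfere with each other. The latter authors also exhibited random markets with a linear number of couples and a linear surplus of positions that have no stable matching with constant probability.

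One would therefore expect a market with many couples and no spare positions to be hopeless. We prove the opposite. Take uniformly random complete preferences, $n$ hospitals with one position each, and $n+j$ doctors, where $1\le j=o(n)$. If any fixed positive fraction of the doctors are in couples, then a stable matching exists with probability tending to one. Furthermore, couples separate the two effects found in~\cite{AKL17}. The short side keeps its advantage, but a constant fraction of the hospitals have more than one stable partner.

\bigskip

Section~\ref{sec:background} describes the model and earlier work. In Section~\ref{sec:result} we state our results and outline the argument. The proofs are in Section~\ref{sec:proof}.

\section{Background}\label{sec:background}

\subsection{The Stable Matching Problem with Couples}

There is a set $H$ of $n$ hospitals, each with one position and a strict ranking of the individual doctors. There are $n+j$ doctors, of whom $2k$ form $k$ couples. An \emph{applicant} is a single doctor or a couple, and its \emph{size} $r\in\{1,2\}$ is its number of members. A single doctor ranks all the hospitals, followed by unemployment. A couple first ranks all the ordered pairs $(h,h')$ of distinct hospitals, then the options $(h,\emptyset)$ and $(\emptyset,h)$ in which one member works, and finally $(\emptyset,\emptyset)$.

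Given a matching $\mu$, the \emph{budget set} $A_d$ of a doctor $d$ consists of the hospitals that are vacant, employ $d$, or prefer $d$ to their partner. An option is \emph{available} to an applicant if each hospital in it lies in the budget set of the member who would work there. The matching is \emph{stable} if every applicant has its favourite available option. This is the usual requirement that there be no blocking coalition. If $j\ge1$, then every stable matching fills all the hospitals, since an unemployed doctor could take any vacancy.

Without couples, a stable matching always exists~\cite{GS62}. With couples, deciding existence is NP-complete~\cite{Ronn90}, although stability can be restored by changing each capacity by at most two~\cite{NV18}. In practice, clearinghouses rely on heuristics such as that of Roth and Peranson~\cite{RP99}.

\subsection{The Random Matching Model}

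In the \emph{random matching model}, all rankings are independent, and each is uniform among the rankings allowed above. Without couples, Knuth~\cite{Knu76} wrote the expected number of stable matchings as an integral. Pittel evaluated it for balanced~\cite{Pit89} and unbalanced~\cite{Pit19} markets, and Lennon and Pittel~\cite{LP09} found the second moment in the balanced case. Proofs of the short-side advantage are given in~\cite{AKL17,Pit19,CT22,MPV25}.

With couples, Kojima et al.~\cite{KPR13} proved that a stable matching exists with high probability if preference lists are short and there are $o(\sqrt n)$ couples. Ashlagi, Braverman and Hassidim~\cite{ABH14} allowed long lists and $n^{1-\varepsilon}$ couples, even with $\varepsilon$ tending slowly to zero, given a linear surplus of positions. Both papers permit more general preferences and capacities than we do. Some assumption on the hospitals is needed once the surplus is gone, since a single couple and suitably chosen hospital rankings can then rule out stability~\cite{ABH14}.

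\section{Our Results}\label{sec:result}

\subsection{Statement of the Results}

Throughout, $n\to\infty$, and $j$ and $k$ may depend on $n$. An event holds \emph{asymptotically almost surely} (\emph{a.a.s.}) if its probability tends to one. For $\alpha\in(0,1]$, let $a_\alpha$ be the unique solution in $(0,1)$ of
$$
(1-a)(2-a^2)=\alpha a .
$$

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$. Consider the random matching model with $n$ hospitals, $n+j$ doctors and $k$ couples, where $1\le j=o(n)$ and $2k/n\to\alpha$. Then a.a.s.\ a stable matching exists. More precisely, for any function $\omega(n)\to\infty$, the following hold a.a.s.
\begin{enumerate}[(i)]
\item There are at least $\dfrac{n}{\omega(n)\, j\log(n/j)}$ stable matchings.
\item Some two stable matchings differ at $(2-2a_\alpha+o(1))\,n$ hospitals.
\end{enumerate}
\end{theorem}

For example, if a tenth of the doctors are in couples, then the two matchings in~(ii) differ at about $16\%$ of the hospitals. Nevertheless, all stable matchings favour the short side.

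\begin{theorem}\label{thm:short}
Consider the random matching model with $1\le j=o(n)$ and any number of couples. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that a.a.s.\ every stable matching has the following properties.
\begin{enumerate}[(i)]
\item The average rank that hospitals give their partners is at most $(1+1/j+\varepsilon)\log(n/j)$.
\item All but at most $\varepsilon n$ applicants receive an option of rank at least $\delta\,(n/\log(n/j))^{r}$, where $r$ is the size of the applicant.
\end{enumerate}
\end{theorem}

We do not treat a surplus of positions or a linear imbalance, and our proof gives no efficient algorithm.

\subsection{Sketch of the Argument}

Let
$$
\ell=\log\frac{n+j}{j},
$$
so that $\ell\to\infty$ and $\ell=O(\log n)$. We count the stable matchings in which a typical budget set has size about $\ell$, and call $\ell$ the \emph{scale} of this count $Z$. Its second moment reduces to a three-dimensional integral (Lemma~\ref{lem:formula}), which we evaluate in Lemmas~\ref{lem:correction} and~\ref{lem:second}. It turns out that $\E Z^2/(\E Z)^2$ tends to a constant larger than one. So the second moment method yields existence only with positive probability, and we must show that $Z/\E Z$ has no atom at zero in the limit.

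To do this, we remove a few applicants and give each hospital a random reserve level. By tuning the reserves we obtain a normalized count $W_n(t)$ at every scale $e^t\ell$, and $W_n(0)$ is close to $Z/\E Z$. The limiting covariance of $W_n$ is analytic in $t$ and decays at large distances. Hence $W_n$ behaves like a random analytic function that is not identically zero, and such a function has only isolated zeros.

This leaves the possibility of a zero at $t=0$, the one point we care about. We exclude it by showing that the limiting law of $W_n(t)$ does not depend on $t$. For a small fraction of the applicants, the number of stable matchings is decided by a few short cycles, which look the same at every scale (Lemma~\ref{lem:sparse}). The count is stable under resampling a few applicants, and this lets us extrapolate from a small fraction to the whole market (Lemma~\ref{lem:invariance}).

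Theorem~\ref{thm:short} follows from a separate first moment bound.

\section{The Proof}\label{sec:proof}

\subsection{Preliminaries}

The letters $c,C$ denote positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(\exp(-n^{c}))$. Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use two standard facts.

First, the vectors in $\mathbb{R}_+^N$ with sum in $[x,x+dx]$ have volume $x^{N-1}dx/(N-1)!$, and a uniform vector with sum $x$ is obtained by normalizing $N$ independent exponential variables. Second, let $D$ be a sum of $O(n)$ independent, uniformly bounded integer variables, $\Omega(n)$ of which take each of two consecutive values with probability $\Omega(1)$. Then the local limit theorem (see~\cite[Chapter~VII]{Pet75}) gives
\begin{equation}\label{eq:llt}
\prob(D=0)=\frac{1}{\sqrt{2\pi \operatorname{Var} D}}\left(\exp\left(-\frac{(\E D)^2}{2\operatorname{Var} D}\right)+o(1)\right).
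\end{equation}

As in~\cite{Pit89}, hospital $h$ ranks the doctors by independent \emph{scores} $Y_{hd}$, uniform on $[0,1]$, with smaller scores preferred. The \emph{data} of an applicant consist of its ranking and the scores of its members. Different applicants have independent data. As in~\cite{AL16}, we describe a matching through its \emph{cutoffs} $y_h=Y_{h\mu(h)}$, so that $A_d=\{h:Y_{hd}\le y_h\}$. Its \emph{load} is $s=\sum_h y_h$. The matching is \emph{regular at scale $s_*$} if every unemployed doctor has an empty budget set and
\begin{equation}\label{eq:regular}
s\ge \frac{s_*}{2},\qquad \sum_h y_h^2\le \frac{10s_*^2}{n},\qquad \max_h y_h\le \frac{s_*\log^2 n}{n}.
\end{equation}
We need two kinds of counts. Each comes with an interval $I$, a function $\psi$ of the number $U$ of unemployed doctors, and a typical value $\bar\psi$ of that function. Both $\psi$ and $\bar\psi$ may depend on $s$.

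\medskip\noindent\textbf{The main count.} Let $Z$ be the number of stable matchings of our market that are regular at scale $\ell$ and have load in $I=[\ell,\ell+j^{-1/2}]$. Put $\psi(U)=\one_{U=j}$ and $\bar\psi=\prob(\mathrm{Bin}(n+j,e^{-s})=j)$. On $I$ we have $\bar\psi=\Theta(j^{-1/2})$.

\medskip\noindent\textbf{Reserve counts.} Let $S$ be a set of applicants containing $m$ doctors, where $\nu=n-m\ge n/\ell$. For $t$ in a fixed bounded interval, put
$$
s_*=e^t\ell,\qquad U_*=\lfloor me^{-s_*}\rfloor,\qquad \Lambda=\frac{\nu+U_*}{s_*},\qquad I=\left\{s: |s/s_*-1|\le \ell/\sqrt\nu\right\}.
$$
Each hospital draws an independent exponential \emph{reserve} of rate $\Lambda$ and accepts only scores below it. The cutoff of a vacant hospital is its reserve, and budget sets and stability are defined from the cutoffs. Count the stable matchings between $S$ and $H$ that are regular at scale $s_*$ and have load in $I$. Let $Z_{S,t}$ be the average of this number over the reserves, so that it depends only on the data of $S$. Put $\psi(U)=\prob(\mathrm{Po}(\Lambda s)=\nu+U)$ and $\bar\psi=\psi(U_*)$.

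\medskip
For either kind of count, let
$$
Q=\int_I \frac ns\,\bar\psi\,ds
\qquad\text{and}\qquad
\gamma=\exp\left(-\frac{\text{number of single doctors}}{n}\right).
$$
Then $Q=\Theta(n/(j\ell))=\Theta(e^\ell/\ell)$ for the main count, and $Q\sim n/\nu$ for a reserve count.

\subsection{Observation 1}

Our first observation is that pairs of stable matchings can be counted by a simple experiment. Take two counts $X$ and $X'$ on the same hospitals, with independent reserves, and use primes for everything related to the second. An applicant is \emph{shared} if it takes part in both markets, and \emph{private} otherwise. We assume that, for some $p\in(0,1]$,
\begin{equation}\label{eq:shared}
\text{$(p+o(1))n$ doctors are shared, and $(p\alpha+o(1))n$ of these are in couples.}
\end{equation}
If both are main counts, then we assume $X=X'=Z$.

A matching in a reserve market leaves $\nu+U$ hospitals vacant. We fill them with labelled \emph{phantoms}: $\nu$ free ones, and one attached to each unemployed doctor. The reserves contribute a factor $\Lambda^{\nu+U}e^{-\Lambda s}$ to the density of the cutoffs. Divided among the $(\nu+U)!$ placements of the phantoms, this is $\psi(U)s^{-(\nu+U)}$. So each phantom has weight $1/s$.

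Consider matchings $\mu,\mu'$ with cutoffs $y,y'$, and put
$$
q_h=\big(\min(y_h,y'_h),\,(y_h-y_h')_+,\,(y_h'-y_h)_+\big),\qquad (u,v,w)=\sum_h q_h .
$$
Thus $s=u+v$ and $s'=u+w$. A score at $h$ has \emph{colour} $\mathsf C$ if it meets both cutoffs, $\mathsf V$ if it meets only the first, and $\mathsf W$ if it meets only the second. The pairs $(d,\mu(d))$ and $(d,\mu'(d))$, including those of phantoms, are the first and second \emph{marks}. If the two marks of a doctor coincide, they form one \emph{double} mark. The hospitals fall into three classes:
\begin{itemize}
\item class $0$, with a double mark of colour $\mathsf C$;
\item class $V$, with a first mark of colour $\mathsf V$ and a second mark of colour $\mathsf C$;
\item class $W$, with a first mark of colour $\mathsf C$ and a second mark of colour $\mathsf W$.
\end{itemize}
The \emph{type} of an applicant records which members are employed in each matching, the colours of its marks and those of its phantoms, and which marks are double. If it has two different options employing the same members, the type also records which one it prefers. The type of a free phantom is its colour.

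Here is the \emph{token experiment} with parameters $(u,v,w)$. Each doctor receives independent Poisson numbers of tokens of colours $\mathsf C,\mathsf V,\mathsf W$, with means $u,v,w$. In the first market, a doctor is employed if it has a token of colour $\mathsf C$ or $\mathsf V$. Each applicant marks its favourite tuple of such tokens, one per employed member, according to a uniformly random ranking of tuples. The second market uses the colours $\mathsf C,\mathsf W$ and the same ranking. A phantom of the first market has colour $\mathsf C$ or $\mathsf V$ with probabilities $u/s$ and $v/s$, and similarly in the second. This gives independent types to the applicants and free phantoms. Let $N_0,N_V,N_W,N_1$ be the numbers of double marks, $\mathsf V$-marks, $\mathsf W$-marks and first marks, and let
$$
D=N_0+N_V+N_W-N_1 .
$$

Fix a feasible type and the marked tokens of an applicant. Let $b$, $b'$ and $T$ be the numbers of tuples it can choose in the first market, in the second, and in at least one. Given all the tokens, the probability that it makes the prescribed choices is
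\begin{equation}\label{eq:F}
F=\begin{cases}
1/b \ \text{ or }\ 1/b' & \text{if it is private,}\\
1/T & \text{if its two options coincide,}\\
1/(Tb') \ \text{ or }\ 1/(Tb) & \text{if it prefers the first or the second option, respectively,}\\
1/(bb') & \text{if the two options employ different sets of members,}
\end{cases}
\end{equation}
times the indicator that its unemployed members have no usable tokens. Its \emph{token weight} is $\E F$, where the marked tokens are added to the Poisson ones. By the Mecke formula, the probability of the type equals the token weight, times the weights of its phantoms, times one factor $u$, $v$ or $w$ for each mark of that colour.

In the actual market, condition on the marked scores. The applicants remain independent. The \emph{true weight} of an applicant is the probability that it makes the prescribed choices and that its unemployed members have empty budget sets. This is again the expectation of~\eqref{eq:F}, with two changes. A member $d$ now gets at most one token from each hospital $h$ that it has not marked, with colour probabilities $q_h$, and no further token from a hospital it has marked. Also, tuples that repeat a hospital are omitted from $b,b',T$.

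Given $(u,v,w)$ and the types, place the marks on the hospitals uniformly at random, respecting the three classes. Then choose the cutoffs uniformly with the given sums. Call the placement \emph{legal} if no doctor has two distinct marks at one hospital. Let $R$ be the expectation of
$$
\one\{\text{the placement is legal, and $y$ and $y'$ satisfy~\eqref{eq:regular}}\}\prod_{\text{applicants}}\frac{\text{true weight}}{\text{token weight}} .
$$

\begin{lemma}\label{lem:formula}
With the expectation on the right taken in the token experiment,
\begin{equation}\label{eq:formula}
\E (XX')=\iiint_{s\in I,\ s'\in I'}\frac{n}{uvw}\,\E\big(N_VN_W\,\psi(U)\psi'(U')\,R\,\one_{D=0}\big)\,du\,dv\,dw+\text{boundary terms}.
\end{equation}
The three boundary terms are obtained by setting $v=0$ and deleting the factor $N_V\,dv/v$, by doing the same for $w$, and by doing both. Similarly, $\E X=\int_I (n/s)\,\E(\psi(U)R)\,ds$, where $R$ is defined for one market.
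\end{lemma}

\begin{proof}
The factors $\psi,\psi'$ ensure that there are $n$ first marks and $n$ second marks. These can be arranged into the three classes exactly when $D=0$. The number of placements is then
$$
\frac{n!}{N_0!N_V!N_W!}\,N_0!\,(N_V!)^2(N_W!)^2=n!\,N_V!\,N_W! .
$$
For each placement, the cutoffs with sums $(u,v,w)$ have volume
$$
\frac{u^{n-1}}{(n-1)!}\,\frac{v^{N_V-1}}{(N_V-1)!}\,\frac{w^{N_W-1}}{(N_W-1)!}\,du\,dv\,dw .
$$
The product is $nN_VN_W/(uvw)$ times $u^nv^{N_V}w^{N_W}$. There are exactly $n$ marks of colour $\mathsf C$. So this monomial, multiplied by all the token and phantom weights, is the probability of the given types. Now sum over the types. The cases $N_V=0$ or $N_W=0$, and the first moment, are the same with fewer variables.
\end{proof}

\subsection{Observation 2}

Next we show that $R$ is essentially constant. Call the types \emph{typical} if the number of occurrences of each type is within $n^{2/3}$ of its mean. This fails with negligible probability. Put
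$$
a=\frac us,\qquad a'=\frac{u}{s'},\qquad g_r=\frac{u^r}{s^r+s'^r-u^r}\quad(r=1,2).
$$

\begin{lemma}\label{lem:correction}
Suppose that $s,s'=\Theta(\ell)$. Then $R\le \exp(\ell^C)$, and $R=O(1)$ for typical types. If, in addition, $s\in I$, $s'\in I'$ and $u,v,w=\Theta(\ell)$, then for typical types
$$
R=(1+o(1))\,\gamma\gamma'\exp\Big(-p\big((1-\alpha)g_1^2+\alpha g_2+\alpha g_2^2\big)\Big).
$$
In the first moment the same upper bounds hold, and $R=(1+o(1))\gamma$ for typical types and $s\in I$.
\end{lemma}

\begin{proof}
Let $z_h=\max(y_h,y_h')$. By~\eqref{eq:regular}, $\sum z_h^2=O(\ell^2/n)$ and $\max z_h=O(\log^3n/n)$. For a given applicant, let $z$ be the sum of $z_h$ over the hospitals marked by its members. Call it \emph{exceptional} if it has an unemployed member in some market, and \emph{ordinary} otherwise. Call a couple \emph{crossed} if some hospital is marked by both members.

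\medskip\noindent\emph{Ordinary applicants.} Here $F$ is a rational function of the members' token counts. Let $\bar x$ be the point at which every member has counts $(u,v,w)$. Within distance $o(\ell)$ of $\bar x$, each of $b,b',T$ is $\Theta(\ell^r)$, so derivatives of $F$ of order $i$ are $O(F(\bar x)\ell^{-i})$. Also $F\le1$ always. Write $\Delta$ for forward differences. Suppose that the counts are sums of independent Poisson variables and indicators, with a bounded shift, and have mean $\bar x+O(1)$. Then Chernoff's bound gives, for any difference of order $i\le2$,
\begin{equation}\label{eq:diff}
\E\,\Delta^iF=\partial^iF(\bar x)+o\big(F(\bar x)\ell^{-i}\big).
\end{equation}

For a member $d$, the Poisson tokens of hospital $h$ act on $F$ by the operator $e^{q_h\cdot\Delta_d}$. Its true token acts by $1+q_h\cdot\Delta_d$ if $d$ has not marked $h$, and by the identity otherwise. Exchange these one hospital at a time, using~\eqref{eq:diff} and
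$$
e^x-1=x\int_0^1e^{\tau x}d\tau,\qquad e^x-1-x=x^2\int_0^1(1-\tau)e^{\tau x}d\tau .
$$
For an uncrossed couple we must also omit the tuples $(h,h)$. Two hospitals give tokens to both members with probability only $n^{-2+o(1)}$. An unmarked hospital $h$ lowers $b$, $b'$ and $T$ by one with probabilities $y_h^2$, $y_h'^2$ and $y_h^2+y_h'^2-\min(y_h,y_h')^2$, respectively. The marked hospitals have relative effect $O(z/\ell^2)$. Altogether, for an uncrossed ordinary applicant,
\begin{equation}\label{eq:expansion}
\frac{\text{true weight}}{\text{token weight}}
=1-\sum_{d}\left(\sum_{h\text{ marked by }d}\frac{(q_h\cdot\nabla_d)F}{F}+\sum_{h\in H}\frac{(q_h\cdot\nabla_d)^2F}{2F}\right)+\theta+o\left(\frac1n+\frac z\ell\right),
\end{equation}
with everything evaluated at $\bar x$. Here $\theta=0$ for a single doctor. For a couple, $\theta$ has one term for each factor $b$, $b'$ or $T$ in the denominator of $F$, namely the sum over $h$ of the corresponding probability above, divided by that factor. The right side of~\eqref{eq:expansion} is $1+O(1/n+z/\ell)$, and these errors sum to $O(1)$ over all applicants. For a crossed ordinary couple the ratio is $1+o(1)$, by~\eqref{eq:diff}.

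\medskip\noindent\emph{Exceptional applicants.} Put $\epsilon=\ell^2/n+z$. The true and token probabilities that the required budget sets are empty have ratio $1+O(\epsilon)$. Given this event, the two laws of the counts are within $O(\epsilon)$ in total variation, and $\E F\ge c\ell^{-4}$ by Jensen's inequality. An uncrossed couple has a tuple $(h,h)$ with probability $O(\epsilon)$. So the ratio of weights is $1+O(\ell^4\epsilon)$ for an uncrossed applicant. It is $O(1)$ for a crossed one, because omitting the tuples $(h,h)$ lowers each of $b,b',T$ by a factor of at most four. If there are $N$ exceptional applicants, then their errors $\ell^4\epsilon$ sum to $O(\ell^6\sqrt{N/n})$, by the Cauchy--Schwarz inequality. For typical types $N=O(ne^{-c\ell}+n^{2/3})$, and this sum is $o(1)$.

Within each of the classes $V$ and $W$, the placement pairs first marks with second marks by a uniform bijection. Each first mark has at most one second mark that would make its couple crossed. So the number of crossings in a class has all factorial moments at most one, and hence bounded exponential moments. This proves both upper bounds on $R$.

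\medskip\noindent\emph{The limit.} Now suppose that $u,v,w=\Theta(\ell)$ and the types are typical. Then $N_V\sim(1-a)n$ and $N_W\sim(1-a')n$. With probability $1-o(1)$, condition~\eqref{eq:regular} holds and no exceptional couple is crossed. Put $\eta_h=ny_h/s$, $\eta_h'=ny_h'/s'$ and $\zeta_h=n\min(y_h,y_h')/u$. By the law of large numbers, we may compute averages over hospitals as if
$$
\eta=a\zeta+\xi\one_{\text{class }V},\qquad \eta'=a'\zeta+\xi\one_{\text{class }W},
$$
where $\zeta,\xi$ are standard exponentials, independent of each other and of the class. Writing $\langle\cdot\rangle$ for these averages,
$$
\langle\eta^2\rangle=\langle\eta'^2\rangle=\langle\zeta^2\rangle=2,\quad
\langle\eta\zeta\rangle=1+a,\quad \langle\eta'\zeta\rangle=1+a',\quad \langle\eta\eta'\rangle=a+a'.
$$
Thus the sum of the terms in~\eqref{eq:expansion} is concentrated. The number of doctors with two marks at one hospital is asymptotically Poisson, by the method of moments, so legality subtracts its mean from $\log R$. We compute all these contributions per doctor, in units of $1/n$.

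Consider a member of a shared applicant of size $r$. At $\bar x$, put $g=g_r$, $\beta=s^r/T$ and $\beta'=s'^r/T$, so that $\beta+\beta'=1+g$. Let
$$
\chi=\beta\eta+\beta'\eta'-g\zeta,\qquad \chi_0=\beta a+\beta'a'-g .
$$
The mean of $\chi$ on the classes $0,V,W$ is $\chi_0$, $\chi_0+\beta$, $\chi_0+\beta'$. The functions $b,b',T$ are affine in this member's counts, and their logarithmic derivatives along $nq_h$ are $\eta_h,\eta'_h,\chi_h$. Couples with exactly one double mark have frequency $O(1/\ell)$ and can be ignored. The two options coincide with frequency $g$. The second is preferred with frequency $1-\beta$. In that case the second mark has colour $\mathsf W$ with frequency $\beta'(1-a')$ and colour $\mathsf C$ with frequency $\beta'a'-g$, while the first mark independently has colour $\mathsf C$ with probability $a$. The remaining case is symmetric.

The first-order terms of~\eqref{eq:expansion} that come from the factor $1/T$ therefore contribute
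$$
P_1=(2-g)\chi_0+\beta(1-a+a'-g)+\beta'(1-a'+a-g).
$$
Those that come from $1/b$ and $1/b'$ contribute
$$
P_2=(1-\beta)(1+a)+(\beta'a'-g)+(1-\beta')(1+a')+(\beta a-g)=1+a+a'-3g .
$$
The second-order terms subtract
\begin{align*}
P_3&=\langle\chi^2\rangle+(1-\beta)\langle\chi\eta+\eta^2\rangle+(1-\beta')\langle\chi\eta'+\eta'^2\rangle\\
&=\langle\chi(\eta+\eta'-g\zeta)\rangle+2(1-g)=4+a+a'-3g-g\chi_0 .
\end{align*}
Both marks lie in class $W$ with frequency $(1-a')(a\beta'+a\beta-g)$, and they then collide with probability $1/N_W$. Together with class $V$, legality subtracts
$$
P_4=(1+g)(a+a')-2g=2\chi_0+(\beta-\beta')(a'-a).
$$
We obtain $P_1+P_2-P_3-P_4=-2-g^2$. Each factor in the denominator of $F$ adds $2$ to $n\theta$, so a shared couple contributes a further $4-2g_2$.

A private doctor has $F=1/b$, say. The mean of $\eta$ at its mark is $1$, so it contributes $1-\langle\eta^2\rangle=-1$. A private couple contributes a further $2$. The same holds for every applicant in the first moment, which gives the factor $\gamma$. Summing over all applicants and using~\eqref{eq:shared} completes the proof.
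\end{proof}

\subsection{Observation 3}

The integral~\eqref{eq:formula} is concentrated where $\E D$ is close to zero. The derivative of a Poisson expectation with respect to its mean is the expectation of a forward difference. Also, exceptional types have probabilities and derivatives that are $O(e^{-c\ell})$. So~\eqref{eq:diff} gives, uniformly for $s,s'=\Theta(\ell)$,
\begin{equation}\label{eq:drift}
\E D=n(\Phi+o(1)),\qquad \nabla\E D=n(\nabla\Phi+o(1/\ell)),
\end{equation}
where
$$
\Phi=1-a-a'+p\big((1-\alpha)g_1+\alpha g_2\big).
$$

Fix $s$ and $s'$, and let $u$ range over $[0,\min(s,s')]$. Then $\Phi$ is strictly convex in $u$ and equals $1$ at $u=0$. At the other endpoint it equals $-x+p((1-\alpha)x+\alpha x^2)$, where $x=\min(s/s',s'/s)$. This is negative unless $p=1$ and $s=s'$. In that case the endpoint is $v=w=0$, and there, in the coordinates $(u,v,w)$,
\begin{equation}\label{eq:corner}
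\Phi=0,\qquad \partial_v\Phi=\partial_w\Phi=-\alpha/u<0 .
\end{equation}
This is where couples are essential. It follows that $\Phi$ always has exactly one interior zero $u^*$, and that this zero is simple. Since $u\,\partial_ug_r=rg_r(1+g_r)$ for fixed $s,s'$, at $u^*$ we have
$$
-u\,\partial_u\Phi=1-p\big((1-\alpha)g_1^2+\alpha g_2+2\alpha g_2^2\big)>0 .
$$
For $s'/s=e^t$, evaluate $g_1,g_2$ at $u^*$ and define
\begin{equation}\label{eq:K}
K_p(t)=\frac{\exp\big(-p((1-\alpha)g_1^2+\alpha g_2+\alpha g_2^2)\big)}{1-p\big((1-\alpha)g_1^2+\alpha g_2+2\alpha g_2^2\big)} .
\end{equation}
By the implicit function theorem, $K_1$ is real-analytic on $\mathbb R$, and $K_p(0)\to K_1(0)$ as $p\to1$. Since $g_r\le e^{-|t|}$, we have $K_1(t)\to1$ as $|t|\to\infty$. For $p=1$ and $t=0$, the equation $\Phi=0$ simplifies to $a=a_\alpha$.

\begin{lemma}\label{lem:second}
Let $X,X'$ be counts at scales $e^t\ell$ and $e^{t'}\ell$ that satisfy~\eqref{eq:shared}. Then, uniformly for bounded $t,t'$,
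$$
\E X\sim\gamma Q\qquad\text{and}\qquad \E(XX')\sim K_p(t'-t)\,\E X\,\E X' .
$$
If $X=X'=Z$ and $\varepsilon>0$ is fixed, then pairs of matchings with $|N_0/n-(2a_\alpha-1)|>\varepsilon$ contribute $o(Q^2)$.
\end{lemma}

\begin{proof}
We may pass to a subsequence on which $t$ and $t'$ converge. For a reserve count, call $U$ \emph{deviant} if $|U-U_*|>\sqrt\nu/\ell^2$. For $s\in I$, this has probability $O(e^{-c\ell})$, by Chebyshev's inequality. If $U$ is not deviant, then $\psi(U)\sim\bar\psi$, and in any case $\psi(U)=O(\nu^{-1/2})$. Put $\psi^+=\bar\psi+e^{-c_0\ell}\nu^{-1/2}$, where $c_0>0$ is a sufficiently small constant. For the main count put $\psi^+=j^{-1/2}$. In both cases $\int_I(n/s)\psi^+ds=O(Q)$. The first moment now follows from Lemmas~\ref{lem:formula} and~\ref{lem:correction}.

\medskip\noindent\emph{Away from $u^*$.} The denominator in~\eqref{eq:formula} is harmless. Indeed, $nN_VN_W$ counts triples of marks of colours $\mathsf C,\mathsf V,\mathsf W$. Three given applicants or phantoms hold such a triple with probability $O(uvw)$, and they change $D$, $U$ and the type counts by $O(1)$. So Hoeffding's inequality shows that atypical types make a negligible contribution. The same is true of all parameters with $|\E D|\ge cn/\ell$, also in the boundary terms. By~\eqref{eq:drift}, this leaves a region $|u-u^*|\le\epsilon_n\ell$, where $\epsilon_n\to0$ slowly. If $p=1$, it also leaves the corner $v+w\le\epsilon\ell$, where $\epsilon$ is a small constant.

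Consider the corner. If one count is a reserve count, take it to be the first. Then $\E D\le-\nu$ at $v=w=0$. By~\eqref{eq:drift} and~\eqref{eq:corner}, this persists throughout the corner, which is therefore negligible.

If $X=X'=Z$, then we get $\E D\le-cn(v+w)/\ell$ instead. Also $\operatorname{Var}D=O(n(v+w))$, since an applicant having only $\mathsf C$-tokens contributes zero. Split the applicants into two groups of the same composition, up to rounding. If $D=O(1)$, then some group has sum at least $-O(1)$. Apply Bernstein's inequality to that group, and note that the number of unemployed doctors in the other group takes any given value with probability $O(j^{-1/2})$. Expanding $N_VN_W$ as above, the integrand is at most
$$
C\,\frac{n}{\ell}\,j^{-1/2}\,n^2\exp\big(-cn(v+w)/\ell^2\big).
$$
So the corner contributes $O(\ell^4Q)$, as do its boundary terms. This is $o(Q^2)$, because $Q=\Theta(e^\ell/\ell)$.

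\medskip\noindent\emph{Near $u^*$.} Here $u,v,w=\Theta(\ell)$. We claim that
\begin{align}
\E(\psi\psi'\one_{D=0})&\le C\,\psi^+\psi'^+\,n^{-1/2}\exp\big(-c(\E D)^2/n\big),\label{eq:tail}\\
\E(\psi\psi'\one_{D=0})&=\bar\psi\bar\psi'\,\prob(D=0)+o\big(\psi^+\psi'^+n^{-1/2}\big).\label{eq:bulk}
\end{align}
First suppose that both counts are main counts. Let $\varphi(x,x',\tau)$ be the characteristic function of one applicant's contribution to $(U,U',D)$. A shared couple contributes each of $(0,0,0)$ and $(0,0,-1)$ with probability $\Omega(1)$. It contributes each of $(1,0)$ and $(0,1)$ to $(U,U')$ with probability $\Omega(j/n)$. So, on $[-\pi,\pi]^3$, such a couple satisfies
\begin{equation}\label{eq:char}
|\varphi(x,x',\tau)|\le\exp\big(-c\,(j(x^2+x'^2)/n+\tau^2)\big).
\end{equation}
Any applicant contributes to both $U$ and $U'$ with probability $O(e^{-u-v-w})=o(j/n)$. Hence
$$
|\varphi(x,x',\tau)-\varphi(x,0,0)\varphi(0,x',0)\varphi(0,0,\tau)|\le \frac{Cj}{n}(|x|+|x'|)|\tau|+o\left(\frac jn\right)|xx'| .
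$$
Telescope over the applicants, use~\eqref{eq:char}, and apply Fourier inversion. The resulting error is $(O(\sqrt{j/n})+o(1))j^{-1}n^{-1/2}$, which proves~\eqref{eq:bulk}.

For~\eqref{eq:tail}, split the applicants and free phantoms into three groups of the same composition. If $D=0$, then some group deviates from its mean by at least $|\E D|/3$, and Hoeffding's inequality applies. By~\eqref{eq:char}, another group makes any prescribed contribution to $(U,U',D)$ with probability $O(j^{-1}n^{-1/2})$.

For a reserve count, omit its variable from these arguments and replace $\psi$ by $\bar\psi$. This is valid unless its $U$ is deviant. In that event some group also has a deviation in $U$ of probability $O(e^{-c\ell})$. The probability of both deviations is at most the geometric mean of their probabilities, and a group involved in neither still supplies the point probability bound. This proves~\eqref{eq:tail} and~\eqref{eq:bulk} in all cases.

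Finally, use the coordinates $(u,s,s')$ and substitute $\E D/\sqrt n$ for $u$. The ratio $\operatorname{Var}D/n$ is constant up to $o(1)$ on the region. So \eqref{eq:llt}, \eqref{eq:drift}, \eqref{eq:tail} and~\eqref{eq:bulk} give
$$
\int \E(\psi\psi'\one_{D=0})\,du=\frac{\bar\psi\bar\psi'+o(\psi^+\psi'^+)}{n\,|\partial_u\Phi(u^*)|}.
$$
For typical types, $nN_VN_W/(uvw)\sim n^3/(u^*ss')$. Integrating over $s$ and $s'$ yields $QQ'/(u^*|\partial_u\Phi|)$ times the limit of $R$ from Lemma~\ref{lem:correction}, as required. The last assertion holds because $N_0/n=a+a'-1+o(1)$ for typical types with $D=0$.
\end{proof}

\subsection{Observation 4}

We now show that a sparse market looks the same at every scale. As in~\cite{ABH14}, the point is that only cycles can affect stability.

\begin{lemma}\label{lem:sparse}
There is a constant $p_0>0$ with the following property. For every fixed $t$ there are couplings of two copies of the data, one coupling for single doctors and one for couples, such that the following holds. Apply them independently to all applicants, obtaining instances $\mathcal I$ and $\mathcal I'$. If $S$ contains $(p_0+o(1))n$ doctors, then
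$$
\E\,\big|Z_{S,0}(\mathcal I)-Z_{S,t}(\mathcal I')\big|\to0 .
$$
\end{lemma}

\begin{proof}
The constants $C$ in Steps 1 and 2 do not depend on $p_0$. Let $n_0=\lceil 2p_0n\rceil$. Write the reserve of $h$ as $\rho_h/\Lambda$, using the same standard exponentials $\rho_h$ in both instances. It suffices to prove that the numbers of counted matchings, before averaging over $\rho$, are uniformly integrable and a.a.s.\ equal.

Call $\rho$ \emph{tame} if $\sum\rho_h\ge n/3$, $\sum\rho_h^2\le50n$ and $\max\rho_h\le3\log^2n$. Given a stable matching and its cutoffs, $\rho_h-\Lambda y_h$ is zero at the vacant hospitals and an independent standard exponential at the others. Since $\E Z_{S,t}=O(1)$, condition~\eqref{eq:regular} shows that values of $\rho$ that are not tame contribute $o(1)$ to $\E Z_{S,t}$. From now on, all expectations are restricted to tame $\rho$.

\medskip\noindent\emph{Step 1: profiles.} Work in one instance. An \emph{edge} is a pair $(d,h)$ whose score is below the reserve of $h$. A \emph{tuple} of an applicant consists of one edge for each member. Insert the pairs $(h,h)$ at random among the two-job options of each couple, and regard them as never available. Then the tuples of each applicant are ranked uniformly at random.

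Scan the tuples of applicant $i$ in order of preference. Greedily select tuples $O_1,O_2,\ldots$, each having no edge in common with those selected earlier. Let $V_i(\kappa)$ be the set of edges scanned up to and including $O_{\kappa+1}$. If $O_{\kappa+1}$ does not exist, let it be the set of all edges of $i$.

A \emph{profile} is a set $S_0\subseteq S$ together with integers $\kappa_i\ge0$ for $i\in S_0$. Its \emph{weight} is $f=|S_0|+\sum\kappa_i$. Its graph is the bipartite multigraph between applicants and hospitals formed by the sets $V_i(\kappa_i)$. Let $M$ be the number of edges of this graph, and let its \emph{excess} be $M$ minus the number of hospitals in it. We claim that, for a fixed profile and an integer $x\ge0$,
\begin{equation}\label{eq:excess}
\E\big(e^{M/8}\,\one\{\text{excess}\ge x\}\big)\le C^f\,(Cx/n)^x .
\end{equation}

To see this, list the hospitals that accept a doctor in uniformly random order. With $\lambda_h=\rho_h/\Lambda$, a list $h_1,\ldots,h_b$ has probability
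$$
\frac1{b!}\prod_{l\le b}\frac{\lambda_{h_l}}{1-\lambda_{h_l}}\prod_{h}(1-\lambda_h).
$$
This is at most $1+o(1)$ times its probability in the following \emph{urn model}. The length of the list is Poisson with mean $(1+n^{-1/2})\sum\lambda_h$, and its entries are independent with law $\rho/\sum\rho_h$. So, at the cost of a factor $C^f$, we may work in the urn model.

Take a couple whose lists have lengths $b_1,b_2$. Suppose that $\min(b_1,b_2)>4\kappa$. Until $O_{\kappa+1}$ is found, each scanned tuple that contains a new edge is selected with probability at least $1-\kappa/b_1-\kappa/b_2\ge1/2$. So $|V_i(\kappa)|$ is dominated by twice a sum of $\kappa+1$ geometric variables with parameter $1/2$. The case $\min(b_1,b_2)\le4\kappa$ contributes at most $2\,\E\, e^{(b_1+b_2)/4+4\kappa-b_1}\le2e^{4\kappa}$ to $\E\, e^{|V_i(\kappa)|/4}$. A single doctor has $|V_i(\kappa)|\le\kappa+1$. Hence, whatever the Poisson mean,
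\begin{equation}\label{eq:size}
\E\, e^{M/4}\le C^f .
\end{equation}

Now average the urn model over all $\rho$. The vector $\rho/\sum\rho_h$ is uniform on the simplex and independent of $\sum\rho_h$. So the entries of the lists follow P\'olya's urn, started with one ball per hospital, independently of the lengths and rankings. Each of the $M$ relevant entries repeats an earlier one with conditional probability at most $2M/n$. Therefore the excess is at least $x$ with probability at most $\binom Mx(2M/n)^x\le(Cx/n)^xe^{M/8}$. Together with~\eqref{eq:size}, this proves~\eqref{eq:excess}.

We also note that the number of matchings in the graph of a profile is at most
\begin{equation}\label{eq:choices}
\prod_i(|V_i(\kappa_i)|+1)^2\le C^fe^{M/16}.
\end{equation}

\medskip\noindent\emph{Step 2: reduction to a bounded graph.} Call a profile \emph{closed} if, for every $i\in S_0$, the tuples $O_1,\ldots,O_{\kappa_i}$ exist and each contains a hospital of degree at least two in the graph. The excess of a closed profile is at least $\frac12\sum\kappa_i$. The coordinatewise maximum of two closed profiles is closed.

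A stable matching defines a profile on $S$, in which $\kappa_i$ is the number of initial tuples $O_1,O_2,\ldots$ that are unavailable. The matching lies in the graph of this profile, and so the profile is closed.

We first dispose of stable matchings with $\sum\kappa_i=x>4n_0$. There are at most $2^{x+n_0}$ such profiles. In the urn model with $\rho$ fixed, choose the list positions of the matched edges and expose their hospitals. Since $\rho$ is tame, these hospitals have total probability at most $C\sqrt{p_0}$. At least $x-2n_0\ge x/2$ unavailable tuples are still unexposed. Each must contain an occupied hospital or repeat a hospital. By~\eqref{eq:size} and~\eqref{eq:choices}, the expected number of these matchings is at most $\sum_{x>4n_0}(Cp_0^{1/4})^x=o(1)$, provided that $p_0$ is small.

Next, by~\eqref{eq:excess}, a closed profile on $S$ with $4n_0<\sum\kappa_i\le8n_0$ exists with probability at most $(Cp_0^2)^{n_0}$. The number of stable matchings with $\sum\kappa_i\le4n_0$ has second moment at most $C^{n_0}$. So, by the Cauchy--Schwarz inequality, this event contributes $o(1)$ to the expected number of such matchings. Outside this event, the closed profiles on $S$ with $\sum\kappa_i\le4n_0$ are preserved by taking maxima. Hence there is a greatest one, $\kappa^*$, with graph $G$.

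By maximality, the tuple $O_{\kappa_i^*+1}$, if it exists, uses only hospitals of degree one in $G$. It is therefore available in every matching contained in $G$, and all better options lie in $G$. Thus, apart from the matchings already discarded, the stable matchings are exactly those of the market restricted to $G$. Their number is a product over the components of $G$.

A tree component has exactly one stable matching. We use a fixed-point description in the spirit of Adachi~\cite{Ada00}. Call an edge $(d,h)$ \emph{open} if $h\in A_d$. Call it \emph{wanted} if its applicant would use it were it open, with the other edges unchanged. Whether an edge is wanted is determined by which other edges of its applicant are open. In a stable matching, an edge is open exactly when no better edge at its hospital is wanted. Conversely, any solution of these conditions yields a stable matching, in which each hospital takes its best wanted edge. On a tree, the conditions have a unique solution, found recursively from the leaves.

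The other components form the \emph{cyclic part} of $G$. It is a closed profile $(S_0,\kappa)$ with excess at least $x=\max(|S_0|,\lceil\frac12\sum\kappa_i\rceil)$, where $f/3\le x\le2n_0$. There are at most $\binom{n_0}{|S_0|}\le(2en_0/x)^x$ sets $S_0$ of a given size. So the sum of~\eqref{eq:excess} over all candidates of weight $f$ is at most $(Cp_0^{1/3})^f$. For small $p_0$, it follows that the number of edges in the cyclic part is bounded in probability. By~\eqref{eq:choices}, its number of stable matchings has bounded second moment. This proves uniform integrability.

\medskip\noindent\emph{Step 3: the coupling.} Put $\sigma=s_*/(1-p_0)$, and multiply all scores by $n/\sigma$. Then $\Lambda\sigma/n=1+o(1)$, so a rescaled score is acceptable to $h$ if it is below $(1+o(1))\rho_h$. Let $B=\lfloor\ell^{1/10}\rfloor$. The \emph{box} of an applicant consists of all choices of one hospital per member with rescaled scores at most $B$, whether acceptable or not. Each member a.a.s.\ has $(1+o(1))B\sigma$ such hospitals. So, with probability $1-o(1)$, the $B^3$ best elements of the box exist and no member uses a hospital twice among them. Call this event \emph{success}.

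Given success, the hospitals in these $B^3$ elements are uniform and distinct for each member, independently for the two members. Their rescaled scores are independent and uniform on $[0,B]$. This law does not depend on $\sigma$. We decide success independently in $\mathcal I$ and $\mathcal I'$. If both succeed, we give them the same $B^3$ elements and rescaled scores. The remaining data are drawn from their conditional laws. This coupling depends on neither $\rho$ nor $S$.

Fix $\rho$ for which $\sum\rho_h$ and $\sum\min(\rho_h,B/2)$ are $(1+o(1))n$, as holds a.a.s. For one applicant and a bounded $\kappa$, prescribe $\kappa+1$ edge-disjoint tuples whose hospitals have $\rho_h\le B/2$. Let $\Pi$ be the product of $\rho_h/n$ over their edges. Let $\mathcal E$ and $\mathcal E'$ be the events that these are the best $\kappa+1$ tuples, in order, in $\mathcal I$ and in $\mathcal I'$. Let $\mathcal B$ be the event that both instances succeed and these are the first $\kappa+1$ of the common $B^3$ elements that are acceptable in $\mathcal I$. Define $\mathcal B'$ in the same way for $\mathcal I'$.

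The urn model gives $\prob(\mathcal E)\le(1+o(1))\Pi$. The explicit law of the common elements gives $\prob(\mathcal B\cup\mathcal B')\le(1+o(1))\Pi$, since the two acceptance thresholds agree up to a factor $1+o(1)$. On the other hand, $\prob(\mathcal E\cap\mathcal B)\ge(1-o(1))\Pi$. Indeed, the prescribed edges are acceptable with probability $(1+o(1))\sigma^{r(\kappa+1)}\Pi$. Given this, a.a.s.\ each member has $(1+o(1))\sigma$ edges, all but $o(\sigma)$ of them among its $(1+o(1))B\sigma$ hospitals in the box. Then $\mathcal E$ has conditional probability $(1+o(1))\sigma^{-r(\kappa+1)}$. Given $\mathcal E$ too, the prescribed tuples have expected positions $O(B^2)$ in the box, and success still holds a.a.s. The same bound holds for $\mathcal E'\cap\mathcal B'$. Consequently,
\begin{equation}\label{eq:agree}
\prob\big(\mathcal E\setminus(\mathcal E'\cap\mathcal B\cap\mathcal B')\big)=o(\Pi).
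\end{equation}

Say that applicant $i$ \emph{agrees} if its best $\kappa_i+1$ tuples exist, are edge-disjoint, and are the same in both instances, with the same rescaled scores. By the urn model, $V_i(\kappa_i)$ equals a prescribed bounded set of edges with probability $O(\prod\rho_h/n)$, the product being over these edges. The probability that this happens and $i$ does not agree is $o(\prod\rho_h/n)$, unless some $\rho_h>B/2$. This follows from~\eqref{eq:agree} when the tuples exist and are edge-disjoint. Otherwise it follows from the urn model, where the failure has probability $o(1)$ independently of the entries.

Now consider profiles with a bounded number $M$ of edges, in which every component has a cycle. Such a graph has at most $M$ vertices, so there are $O(n^M)$ choices for it. Multiplying over the applicants and averaging over $\rho$, we see that a.a.s.\ every applicant in every such profile agrees. So the cyclic part of each instance is a closed profile of the other, and is contained in its cyclic part. Thus the two cyclic parts coincide. Options below $O_{\kappa_i^*+1}$ are never used, so a.a.s.\ the two instances have the same number of stable matchings.

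\medskip\noindent\emph{Step 4: a.a.s.\ every stable matching is counted.} We have $y_h\le\rho_h/\Lambda$, with equality at all but $n_0$ hospitals. So~\eqref{eq:regular} holds a.a.s.\ for all stable matchings. An unemployed doctor can have a non-empty budget set only in a couple whose two budget sets both equal $\{h\}$ for some $h$. Such a couple has no available tuple, and it lies on a cycle of length two in $G$. It would then be in the cyclic part without agreeing, which a.a.s.\ does not happen.

Finally, $\Lambda s-\nu-me^{-s}$ has derivative at least $\Lambda$ and is $O(1)$ at $s_*$. Hence, for the loads allowed by~\eqref{eq:regular}, Chernoff's bound and the Poisson point probabilities give
$$
\E\,\psi(U)\le Cn^{-1/2}\exp\big(-cn(s/s_*-1)^2\big).
$$
By the first moment formula and Lemma~\ref{lem:correction}, the expected number of regular stable matchings with load outside $I$ is $o(1)$.
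\end{proof}

\subsection{Observation 5}

Let $S_1$ be a set of applicants of our market containing $n-n/\ell-O(1)$ doctors, with $\nu\ge n/\ell$. Put
$$
W_n(t)=\frac{Z_{S_1,t}}{\E Z_{S_1,t}} .
$$
Lemma~\ref{lem:second} with $p=1$ gives
\begin{equation}\label{eq:close}
\E\big(W_n(t)W_n(t')\big)\to K_1(t'-t)\qquad\text{and}\qquad \E\left(\frac{Z}{\E Z}-W_n(0)\right)^2\to0 .
\end{equation}
We extend Lemma~\ref{lem:sparse} from sparse markets to $S_1$.

\begin{lemma}\label{lem:invariance}
Fix $t$. Under the coupling of Lemma~\ref{lem:sparse}, $\E\,|W_n(0)(\mathcal I)-W_n(t)(\mathcal I')|\to0$.
\end{lemma}

\begin{proof}
Let $S\subseteq S_1$ contain each applicant independently with a fixed probability $p\in(0,1)$. For a function $f$ of the coupled data, let $f_S$ be its conditional expectation given the data of $S$. Let $\mathcal T_pf$ be the average of $f_S$ over $S$. The operator $\mathcal T_p$ is a contraction on $L^1$. In the orthogonal decomposition $f=\sum_if^{(i)}$ of Hoeffding and Efron--Stein~\cite{ES81}, where $f^{(i)}$ collects the terms involving exactly $i$ applicants, it multiplies $f^{(i)}$ by $p^i$.

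Take $f=W_n(t)$. A.a.s.\ the set $S$ has the composition required in~\eqref{eq:shared}. Now $\E f_S^2=\E(f\tilde f)$, where $\tilde f$ is obtained by resampling the applicants outside $S$. So Lemma~\ref{lem:second} gives $\E f_S^2\to K_p(0)$. Writing $\hat f=Z_{S,t}/\E Z_{S,t}$, it also shows that $\E(f_S\hat f)=\E(f\hat f)$ and $\E\hat f^2$ tend to $K_p(0)$. Therefore $\|f_S-\hat f\|_2\to0$. The same holds at $t=0$.

Let $\Gamma=W_n(0)(\mathcal I)-W_n(t)(\mathcal I')$. The means $\E Z_{S,0}$ and $\E Z_{S,t}$ have the same positive limit. So Lemma~\ref{lem:sparse} implies that $\|\mathcal T_{p_0}\Gamma\|_1\to0$. For any fixed $N$, expanding $(1-\mathcal T_{p_0})^N$ gives
\begin{equation}\label{eq:extrapolate}
\|\Gamma\|_1\le\|(1-\mathcal T_{p_0})^N\Gamma\|_2+2^N\|\mathcal T_{p_0}\Gamma\|_1 .
\end{equation}
It remains to bound the first term. We have shown that
$$
\sum_i(1-p^i)\,\|f^{(i)}\|_2^2\to K_1(0)-K_p(0),
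$$
and the right side tends to zero as $p\to1$. Thus $\limsup_n\sum_{i>i_0}\|f^{(i)}\|_2^2\to0$ as $i_0\to\infty$, and the same is true of $\Gamma$. The operator $(1-\mathcal T_{p_0})^N$ multiplies $\Gamma^{(i)}$ by $(1-p_0^i)^N$. The lemma follows by letting $n\to\infty$ and then $N\to\infty$ in~\eqref{eq:extrapolate}.
\end{proof}

\begin{lemma}\label{lem:positive}
No subsequential limit in distribution of $Z/\E Z$ has an atom at zero.
\end{lemma}

\begin{proof}
Suppose that $Z/\E Z$ converges in distribution to $\xi$ along a subsequence. By~\eqref{eq:close} and Lemma~\ref{lem:invariance}, so does $W_n(t)$ for every $t$.

Fix $L>0$, and view $W_n$ as a random element of the space of square-integrable functions on $[0,L]$. Let $\phi_0,\phi_1,\ldots$ be the orthonormal Legendre polynomials of this interval. The kernel $K_1(t'-t)$ extends holomorphically to a neighbourhood of $[0,L]^2$. So its coefficients in the basis $\phi_i(t)\phi_{i'}(t')$ satisfy $|k_{ii'}|\le C\vartheta^{i+i'}$ for some $\vartheta<1$. In particular, $\sum_ik_{ii}=LK_1(0)$. By~\eqref{eq:close},
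$$
\E\langle W_n,\phi_i\rangle^2\to k_{ii}\qquad\text{and}\qquad\E\|W_n\|^2\to\sum_ik_{ii}.
$$
Hence the sequence $W_n$ is tight, and a further subsequence converges in distribution to some $W\ge0$. By Fatou's lemma, $\E\langle W,\phi_i\rangle^2\le C\vartheta^{2i}$. So the Legendre coefficients of $W$ almost surely decay geometrically, and $W$ is real-analytic. Its zero set therefore has measure zero unless $W\equiv0$.

For $\delta>0$, the function $x\mapsto(1-|x|/\delta)_+$ is bounded and Lipschitz. Apply it to $W_n(t)$, average over $t$, and take expectations. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\prob(\xi=0)=\prob(W\equiv0)$. Finally,
$$
\prob(W\equiv0)\le\E\left(\frac1L\int_0^LW(t)\,dt-1\right)^2\le\frac1{L^2}\int_0^L\!\!\int_0^L\big(K_1(t'-t)-1\big)\,dt\,dt' .
$$
The right side tends to zero as $L\to\infty$, because $K_1(t)\to1$ as $|t|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
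By Lemma~\ref{lem:positive}, a.a.s.\ $Z\ge\E Z/\omega$ for any $\omega\to\infty$. Since $\E Z=\Theta(n/(j\ell))$ and $\ell\sim\log(n/j)$, this proves existence and part~(i). By Lemma~\ref{lem:second} and Markov's inequality, a.a.s.\ only $o(Z^2)$ pairs of counted matchings have $|N_0/n-(2a_\alpha-1)|>\varepsilon$, for any fixed $\varepsilon>0$. Two matchings differ at exactly $n-N_0$ hospitals, so part~(ii) follows.
\end{proof}

\subsection{Observation 6}

Lastly, an unemployed doctor must be turned down by essentially every hospital, which limits the load. The same fact drives the argument of~\cite{MPV25}. Here we use it in a first moment bound, in the manner of~\cite{Pit19}.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Fix a matching that fills all the hospitals, and arbitrary cutoffs with load $s\ge s_0$, where $s_0$ is a large constant. If $N$ is a sum of independent indicators with mean $\lambda$, then $\E(1-x)^N\le e^{-\lambda x}$ for $x\in[0,1]$. Integrating gives $\E(1+N)^{-1}\le1/\lambda$ and $\E(1+N)^{-2}\le2/\lambda^2$.

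So a doctor at $h$ who is single, or whose partner is unemployed, has the best of its own available positions with probability at most $1/(s-y_h)$. The budget set of an unemployed doctor can contain only its partner's hospital, and this has probability at most $e^{1-s}$. Now take a couple at $(h,h')$ whose budget sets have sizes $b_1,b_2$ and share $x$ hospitals. It has its favourite available option with probability
$$
\E\,\frac1{b_1b_2-x}\le\E\,\frac1{b_1b_2}+2\,\E\,\frac{x}{(b_1b_2)^2}
\le\frac{1+C\big(\sum_gy_g^2+y_h+y_{h'}\big)/s^2}{(s-y_h)(s-y_{h'})},
$$
where we expanded $x$ as a sum over hospitals $g$. Hence the matching is stable with conditional probability at most
$$
C\,s^{-n}e^{j(1-s)}\prod_h\exp\left(\frac Cn\,\eta_h\min(\eta_h,n/s)\right),\qquad\text{where }\eta_h=\frac{ny_h}{s}\le\frac ns .
$$
The coordinates of a uniform point of a simplex are negatively associated~\cite{JP83}. So the average of this product of increasing functions is at most the product of their averages. Each average is $1+O(1/n)$ when $s_0$ is large, since $\eta_h$ has an exponential tail. There are $(n+j)!/j!$ matchings. Thus the expected number of stable matchings with load in $[s,s+ds]$ is at most
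\begin{equation}\label{eq:first}
C\,\frac ns\binom{n+j}{j}e^{j(1-s)}\,ds\le C\,\frac ns\,e^{j(\ell+2-s)}\,ds .
\end{equation}
Integrating, a.a.s.\ every stable matching has $s\le\ell+2+(\log n)/j\le(1+1/j)\ell+3$.

The rank that $h$ gives its partner is $|\{d:Y_{hd}\le y_h\}|$. By Chernoff's bound, the variable
$$
\sup_y\big(|\{d:Y_{hd}\le y\}|-(1+\varepsilon/4)(n+j)y\big)
$$
has bounded expectation. So a.a.s.\ the total rank is at most $(1+\varepsilon/4)(n+j)s+o(n\ell)$, simultaneously for all cutoffs. This proves~(i).

For~(ii), note that the expected number of stable matchings is at most $e^{Cn}$. This follows from~\eqref{eq:first} for $s\ge s_0$, and from the volume bound $\binom{n+j}{j}s_0^n$ for $s<s_0$. The total rank of the hospitals equals $\sum_d|A_d|$, which by~(i) we may assume is at most $3n\ell$. Then all but $\varepsilon n/2$ doctors have $|A_d|\le6\ell/\varepsilon$.

Condition on all the scores and on the stability of a given matching. The ranks obtained by the applicants are then independent. For a fully employed applicant, the rank is distributed as the first position of an available option in a uniform ranking. If its budget sets have size at most $6\ell/\varepsilon$, then this rank is below $2\delta(n/\ell)^r$ with probability at most $C\delta/\varepsilon^2$. An applicant with an unemployed member has a larger rank in any case. So the expected number of stable matchings that satisfy~(i) but violate~(ii) is at most $e^{Cn}2^{n+j}(C\delta/\varepsilon^2)^{\varepsilon n/2}$. This is $o(1)$ for small enough $\delta$.
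\end{proof}

\end{document}
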